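\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{propo}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\ii}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Global stabilization of multiple integrators with bounds on the feedback and its first $p$ derivatives: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of a theorem of Laporte, Chaillet and Chitour: nested saturations can globally stabilize a chain of integrators while the control and its first $p$ time derivatives obey prescribed bounds. As in the original statement, the saturations are arbitrary odd $C^p$ functions that have the sign of their argument, are linear near zero and are constant for large arguments. No derivative has to be estimated. We show that each derivative of the control, seen as a function of the state, takes all its values on one compact cube. A dilation of the state then gives the prescribed bounds. The third order integrator serves as an illustration.
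\end{abstract}

\section{Introduction}

An actuator can deliver neither arbitrarily large signals nor arbitrarily fast ones. When only the amplitude is limited, a linear system can be globally stabilized exactly when it is stabilizable and has no eigenvalue in the open right half-plane \cite{SSY}. Chains of integrators are the basic example. From dimension three on, no saturated linear feedback stabilizes them globally \cite{Fuller,SY}, but the nested saturations of Teel \cite{Teel} do.

Limits on the rate of the control were treated by gain scheduling in \cite{LMF} and by backstepping in \cite{FP}. In \cite{LCC1}, Laporte, Chaillet and Chitour proved that, for chains of integrators, nested saturations can meet prescribed bounds on the control and on any finite number of its time derivatives. Their proof propagates three families of estimates through a double induction, using Fa\`a di Bruno's formula and Bell polynomials. It then follows the dependence of these estimates on a parameter of the outer saturation, in order to make the final bounds small. The proof given in \cite{LCC2}, the only other one known to us, takes the same route. In \cite{LCC3}, the same authors cover every linear system that can be stabilized by bounded controls, but with a feedback of a different form, which does not give the theorem on nested saturations.

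In this paper, we prove the theorem of \cite{LCC1} under its original assumptions, with two observations in place of these estimates. First, in Teel's coordinates, projecting the state onto a suitable cube changes neither the control nor its derivatives. These are therefore bounded, by compactness. Second, the size of the bounds does not matter, because replacing a feedback $\nu(x)$ by $\eps\nu(x/\eps)$ multiplies all of them by $\eps$. It is thus enough to study one feedback, chosen without regard to the prescribed bounds.

Our contribution is the compactness argument and this reduction; the other ingredients are known. The stability argument is Teel's \cite{Teel}, and we include it in full. Weighted versions of his coordinates, like the one used below, appear in \cite{SSY,JK}. The fact that an active saturation hides everything nested inside it already underlies the estimates of \cite{LCC1}. Rescaling a feedback is a classical way to meet amplitude constraints, see for instance \cite{MMP}.

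Section \ref{sec:statement} contains the definitions and the theorem, and Section \ref{sec:proof} contains the proof. An example is worked out in Section \ref{sec:example}, and Section \ref{sec:conclusion} concludes.

\vspace{3mm}
\textbf{Notations.}
We write $\ii{m}{k}$ for the set of integers $l$ with $m\le l\le k$, and $\|g\|_\infty$ for the supremum of $|g|$. The $j$-th derivative of a function $g$ of one variable is $g^{(j)}$, with $g^{(0)}=g$. The partial derivative with respect to the $l$-th variable is $\partial_l$. Empty sums equal $0$.

\section{Statement of the main result}\label{sec:statement}

Throughout, $n\ge1$ and $p\ge0$ are integers. We consider the multiple integrator
\begin{equation}\label{chain}
\dot x_1=x_2,\quad\ldots,\quad\dot x_{n-1}=x_n,\quad\dot x_n=u .
\end{equation}
The next two definitions come from \cite{LCC1}. The first one expresses the constraints on the control, among which we explicitly list the amplitude bound $j=0$.

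\begin{defi}
Let $R_0,\ldots,R_p>0$. A map $\nu\in C^p(\R^n,\R)$ is a \emph{$p$-bounded feedback law by $(R_j)_{0\le j\le p}$} for System \eqref{chain} if, along each trajectory of \eqref{chain} with $u=\nu(x)$, the control $u(t)=\nu(x(t))$ satisfies
\[
|u^{(j)}(t)|\le R_j,\qquad\forall t\ge0,\quad\forall j\in\ii{0}{p}.
\]
\end{defi}

The second one describes the admissible saturations, which need not be monotone.

\begin{defi}
An odd function $\sigma\in C^p(\R,\R)$ belongs to $\scal(p)$, with positive constants $(\sigma^{max},L,S,\alpha)$, if
\begin{itemize}
\item[(i)] $\sigma(r)>0$ for $r>0$,
\item[(ii)] $\sigma(r)=\alpha r$ for $|r|\le L$,
\item[(iii)] $\sigma(r)=\sigma^{max}$ for $r\ge S$.
\end{itemize}
\end{defi}

By continuity, such a function is bounded, and $\inf_{r\ge\delta}\sigma(r)>0$ for every $\delta>0$. The result to be proved is Theorem 1 of \cite{LCC1}.

\begin{theo}\label{main}
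For all $R_0,\ldots,R_p>0$ and all $\sigma_1,\ldots,\sigma_n\in\scal(p)$, one can find $k_1,\ldots,k_n\in\R^n$ and $a_1,\ldots,a_n>0$ such that
\begin{equation}\label{nested}
\nu(x)=-a_n\sigma_n\Big(k_n^Tx+a_{n-1}\sigma_{n-1}\big(k_{n-1}^Tx+\cdots+a_1\sigma_1(k_1^Tx)\cdots\big)\Big)
\end{equation}
is a $p$-bounded feedback law by $(R_j)_{0\le j\le p}$ for System \eqref{chain} and makes its origin globally asymptotically stable.
\end{theo}

\begin{remark}
For $p=0$ the feedback is merely continuous, so uniqueness of trajectories is not guaranteed. The proof does not use uniqueness and applies to every trajectory.
\end{remark}

\section{Proof of the main result}\label{sec:proof}

\subsection{Technical lemma}

Given $f\in C^p(\R^n,\R^n)$ and $h\in C^p(\R^n,\R)$, the Lie derivatives $h_0,\ldots,h_p$ of $h$ along $f$ are defined by
\[
h_0:=h,\qquad h_{j+1}:=\sum_{l=1}^n f_l\,\partial_lh_j .
\]
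The function $h_j$ is of class $C^{p-j}$. By the chain rule, the $j$-th time derivative of $h(y(t))$ along a solution of $\dot y=f(y)$ is $h_j(y(t))$.

\begin{lem}\label{lem:cube}
Let $M>0$. Suppose that, for every $i\in\ii{1}{n}$, on each of the two half-spaces $\{y_i>M\}$ and $\{y_i<-M\}$, the functions $h,f_{i+1},\ldots,f_n$ depend only on $y_{i+1},\ldots,y_n$ (for $i=n$, this means that $h$ is constant on each of them). Then
\[
h_j(\R^n)=h_j\big([-M,M]^n\big),\qquad\forall j\in\ii{0}{p}.
\]
In particular, $h_0,\ldots,h_p$ are bounded.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:cube}]
Fix $i$ and one of the two half-spaces. If $j<p$ and $h_j$ depends there only on $y_{i+1},\ldots,y_n$, then on this open set
\[
h_{j+1}=\sum_{l=i+1}^n f_l\,\partial_lh_j ,
\]
which again depends only on $y_{i+1},\ldots,y_n$. By induction, none of $h_0,\ldots,h_p$ depends on $y_i$ on this half-space. Since $h_j$ is continuous, $h_j(y)$ is therefore unchanged when a coordinate $y_i>M$ is replaced by $M$, or a coordinate $y_i<-M$ by $-M$. Doing this for each coordinate in turn moves any $y$ into the compact cube $[-M,M]^n$, on which $h_j$ is bounded.
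\end{proof}

\subsection{Intermediate results}\label{sec:intermediate}

We now build one nested feedback, which does not depend on $R_0,\ldots,R_p$. Let $\sigma_i\in\scal(p)$ have constants $(\sigma_i^{max},L_i,S_i,\alpha_i)$, for $i\in\ii{1}{n}$. Set $c_n:=1$ and $c_i:=L_{i+1}/(3\|\sigma_i\|_\infty)$ for $i<n$. For $y\in\R^n$, define
\[
v_0(y):=0,\qquad v_i(y):=c_i\,\sigma_i\big(y_i+v_{i-1}(y)\big),\quad i\in\ii{1}{n}.
\]
These functions are of class $C^p$, and the choice of the $c_i$ gives
\begin{equation}\label{small}
\|v_{i-1}\|_\infty\le L_i/3,\qquad\forall i\in\ii{1}{n}.
\end{equation}

Next, set $\lambda_{n+1}:=1$ and $\lambda_i:=c_i\alpha_i\lambda_{i+1}$ for $i=n,\ldots,1$. With $D:=d/dt$, define along the trajectories of \eqref{chain}
\[
y_n:=x_n,\qquad y_i:=(D+\lambda_{i+1})\cdots(D+\lambda_n)\,x_i,\quad i\in\ii{1}{n-1}.
\]
Since $D^kx_i=x_{i+k}$ for $k\le n-i$, this reads $y=Hx$ for a constant triangular matrix $H$ with positive diagonal. In particular, $H$ is invertible. Moreover, $\dot y_n=u$ and $\dot y_i=(D+\lambda_{i+1})y_{i+1}$ for $i<n$. Hence System \eqref{chain} with the feedback $u=-v_n(y)$ becomes
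\begin{equation}\label{loop}
\dot y_i=f_i(y):=-v_n(y)+\sum_{l=i+1}^n\lambda_ly_l,\qquad i\in\ii{1}{n}.
\end{equation}
The field $f$ is of class $C^p$ and grows at most linearly, so its trajectories are defined for all $t\ge0$. The first proposition concerns the derivatives of the control.

\begin{propo}\label{prop:bound}
There exist $C_0,\ldots,C_p>0$ such that every trajectory of \eqref{loop} satisfies
\[
\Big|\frac{d^j}{dt^j}\,v_n(y(t))\Big|\le C_j,\qquad\forall t\ge0,\quad\forall j\in\ii{0}{p}.
\]
\end{propo}

\begin{proof}[Proof of Proposition \ref{prop:bound}]
Let $M:=\max_i(S_i+L_i/3)$. On the half-space $\{\pm y_i>M\}$, \eqref{small} gives $\pm(y_i+v_{i-1})>S_i$, so $v_i$ is the constant $\pm c_i\sigma_i^{max}$. Consequently $v_n$ depends there only on $y_{i+1},\ldots,y_n$, and by \eqref{loop} so do $f_{i+1},\ldots,f_n$. Lemma \ref{lem:cube} applies with $h=v_n$.
\end{proof}

The second proposition is proved by the argument of \cite{Teel}.

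\begin{propo}\label{prop:gas}
System \eqref{loop} is globally asymptotically stable at the origin.
\end{propo}

\begin{proof}[Proof of Proposition \ref{prop:gas}]
For $i\in\ii{0}{n}$, let
\[
B_i:=\{y\in\R^n:\ |y_l|\le2L_l/3\ \text{ for all } l\in\ii{i+1}{n}\}.
\]
If $|y_l|\le2L_l/3$, then $|y_l+v_{l-1}|\le L_l$ by \eqref{small}. Thus $\sigma_l$ acts linearly, and $\lambda_{l+1}v_l-\lambda_lv_{l-1}=\lambda_ly_l$. Summing over $l>i$, we get
\begin{equation}\label{telescope}
v_n(y)=\lambda_{i+1}v_i(y)+\sum_{l=i+1}^n\lambda_ly_l,\qquad\forall y\in B_i .
\end{equation}
In particular, on the neighborhood $B_0$ of the origin, \eqref{loop} is the triangular linear system $\dot y_i=-\sum_{l\le i}\lambda_ly_l$, with eigenvalues $-\lambda_1,\ldots,-\lambda_n<0$. So the origin is stable, and it remains to show that every trajectory eventually stays in $B_0$.

Every trajectory stays in $B_n=\R^n$. Suppose that $y(t)\in B_i$ for all $t\ge T$, where $i\ge1$. By \eqref{loop} and \eqref{telescope},
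\[
\dot y_i=-\lambda_{i+1}c_i\,\sigma_i\big(y_i+v_{i-1}(y)\big),\qquad\forall t\ge T .
\]
Whenever $t\ge T$ and $|y_i|\ge2L_i/3$, \eqref{small} shows that the argument of $\sigma_i$ has the sign of $y_i$ and modulus at least $L_i/3$, so that
\[
\frac{d}{dt}|y_i|\le-\lambda_{i+1}c_i\inf_{r\ge L_i/3}\sigma_i(r)<0 .
\]
Hence $y_i$ reaches $[-2L_i/3,2L_i/3]$ in finite time and cannot leave it afterwards. The trajectory thus eventually stays in $B_{i-1}$, and descending induction on $i$ concludes.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $\eps:=\min_{0\le j\le p}R_j/C_j$ and
\[
\nu(x):=-\eps\,v_n(Hx/\eps).
\]
This feedback has the form \eqref{nested}, where $k_i^T$ is the $i$-th row of $H/\eps$, $a_i=c_i$ for $i<n$, and $a_n=\eps$. Since \eqref{chain} is linear, $x$ solves it with input $u$ if and only if $x/\eps$ solves it with input $u/\eps$. The linear change of coordinates $y=Hx/\eps$ therefore turns System \eqref{chain} with $u=\nu(x)$ into System \eqref{loop}, and the origin is globally asymptotically stable by Proposition \ref{prop:gas}. Finally, $u(t)=-\eps v_n(y(t))$, so Proposition \ref{prop:bound} gives $|u^{(j)}(t)|\le\eps C_j\le R_j$ for all $t\ge0$ and all $j\in\ii{0}{p}$. \qed

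\vspace{3mm}
The following two remarks are not needed for the theorem. They compare the resulting design with those of \cite{LCC1,LCC2}.

\begin{remark}\label{rem:constants}
In \cite{LCC1}, upper bounds on the derivatives are computed by a recursion. Here, by Lemma \ref{lem:cube}, one may take for $C_j$ the maximum of the explicit function $|h_j|$ over $[-M,M]^n$, or any positive upper bound for it. This maximum is the best possible constant in Proposition \ref{prop:bound}, since every point of the cube is an initial condition.
\end{remark}

\begin{remark}\label{rem:time}
The construction of \cite{LCC1,LCC2} can use the whole available amplitude, in the sense that $\|\nu\|_\infty=R_0$ (see \cite[Remark 1]{LCC2}). We recover this by also rescaling time. For $\eps,\omega>0$, let
\[
\nu(x):=-\eps\,v_n(H\Delta x/\eps),\qquad\Delta:=\operatorname{diag}(\omega^n,\ldots,\omega^2,\omega),
\]
which is again of the form \eqref{nested}. If $x$ solves \eqref{chain} with input $u$, then $\tau\mapsto\Delta x(\tau/\omega)/\eps$ solves it with input $u(\tau/\omega)/\eps$. In closed loop, $y(\tau):=H\Delta x(\tau/\omega)/\eps$ therefore solves \eqref{loop}, and $u(t)=-\eps v_n(y(\omega t))$. Global asymptotic stability is preserved, and $|u^{(j)}|\le\eps\omega^jC_j$ for $j\in\ii{0}{p}$. It suffices to take $\eps=R_0/\|\sigma_n\|_\infty$ and then $\omega$ small enough.
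\end{remark}

\section{Example}\label{sec:example}

We apply the construction to the data of \cite[Section 4]{LCC1}: $n=3$, $p=2$, $(R_0,R_1,R_2)=(2,20,18)$, and $\sigma_1=\sigma_2=\sigma_3=\sigma$. The piecewise polynomial saturation $\sigma\in\scal(2)$ used there has constants $(2,1,2,1)$. We only need to know, in addition, that
\[
\|\sigma\|_\infty=2,\qquad\|\sigma^{(1)}\|_\infty=3/2,\qquad\|\sigma^{(2)}\|_\infty=9/2 .
\]
Section \ref{sec:intermediate} gives $c_1=c_2=1/6$, $\lambda_3=1$, $\lambda_2=1/6$, $M=7/3$, and
\[
y_1=\tfrac16x_1+\tfrac76x_2+x_3,\qquad y_2=x_2+x_3,\qquad y_3=x_3 .
\]
With $z_1:=y_1$, $z_{i+1}:=y_{i+1}+\sigma(z_i)/6$ and $u=-\sigma(z_3)$, System \eqref{loop} reads $\dot y_1=u+y_3+y_2/6$, $\dot y_2=u+y_3$, $\dot y_3=u$. The chain rule gives
\[
|\dot z_{i+1}|\le|\dot y_{i+1}|+\tfrac14|\dot z_i|,\qquad
|\ddot z_{i+1}|\le|\ddot y_{i+1}|+\tfrac34|\dot z_i|^2+\tfrac14|\ddot z_i| .
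\]
By Remark \ref{rem:constants}, we only have to consider states in $[-7/3,7/3]^3$. There, $\dot y$ and $\dot z$ are bounded componentwise by $(5,13/3,2)$ and $(5,6,4)$, so $|\dot u|\le6$. In turn, $\ddot y$ and $\ddot z$ are bounded by $(9,8,6)$ and $(9,29,41)$, so $|\ddot u|\le\frac92\cdot16+\frac32\cdot41<135$. We may thus take $(C_0,C_1,C_2)=(2,6,135)$. By Remark \ref{rem:time} with $\eps=1$ and $\omega=1/3$, the feedback
\[
\nu(x)=-\sigma\bigg(\frac{x_3}{3}+\frac16\,\sigma\Big(\frac{x_3}{3}+\frac{x_2}{9}+\frac16\,\sigma\Big(\frac{x_3}{3}+\frac{7x_2}{54}+\frac{x_1}{162}\Big)\Big)\bigg)
\]
is globally stabilizing and $2$-bounded by $(2,2,15)$, hence by $(2,20,18)$.

\section{Conclusion}\label{sec:conclusion}

We have derived the theorem of Laporte, Chaillet and Chitour from Teel's stability argument, the compactness of a cube and a dilation. The derivatives of the control are bounded for a structural reason: while one saturation is active, the coordinates outside it evolve autonomously and determine the control on their own.

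If the saturations are of class $C^\infty$, Proposition \ref{prop:bound} holds for every $p$ with the same feedback, so each derivative of the control is bounded uniformly over all trajectories. Our argument, however, only prescribes finitely many of these bounds. It does not address the question, raised in \cite{LCC1}, of prescribing all of them at once.

\end{document}
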